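# Optimal reduced equations for weakly noisy neuron ensembles driven by mean, fluctuation and synchrony

Claude

*Autonomous unpublished manuscript*

## Abstract

The augmented moment method (AMM) describes $N$ coupled rate neurons by three differential equations. We determine how accurate any description with $d$ variables can be for Hasegawa's rate-code model, with weak noise and on a finite time interval. We assume nonzero coupling, a gain function that is not an exponential polynomial, and variables that depend continuously on the input.

Let $\varepsilon$ be the noise intensity, and let $\sigma$ be the larger of $1/N$ and the maximal input synchrony. Give a partition of an integer $n$ into $\ell\le N$ parts the weight $\varepsilon^{n-1}\sigma^{\ell-1}$. The smallest worst-case error in the mean rate is then the $(d+1)$th largest weight, up to constant factors. These factors depend on $d$. They are independent of $N$ if the relaxation function has nonzero curvature at the initial rate.

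For fixed $N\ge K$, an error $O(\varepsilon^K)$ therefore needs exactly $1,3,6,11,18,\dots$ variables for $K=1,2,3,4,5,\dots$. In sufficiently large ensembles without input synchrony, $K$ variables suffice.

## 1. Introduction

A basic problem in the theory of neuronal populations is to find a few variables whose equations reproduce the response of many neurons. Hasegawa [1] applied the AMM [2] to his generalized rate-code model [3], with inputs modulated in their mean, fluctuation and synchrony. He obtained three equations for the same statistics of the output and found them to agree well with simulations. He also gave numerical evidence that the three statistics can carry independent signals.

Moment and cumulant closures have been studied extensively (for a review, see [4]). They have been applied to noisy neurons [5] and to globally coupled Langevin units, in infinite [6,7] and small [8] ensembles. For chemical kinetics, the order of a closure has been related to its accuracy [9]. Such studies assess particular closures. They leave open whether other variables, which need not be moments, would do much better.

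The purpose of this paper is to answer that question for the model of [1] under weak noise. We prove a lower bound for every reduced model with a continuous $d$-dimensional state, and we attain it by retaining $d$ suitable joint cumulants. The main step is to show that inputs can set all joint cumulants up to any given order independently, and that each of them can be recovered from later values of the mean rate.

Section 2 describes the model and its cumulant equations. Section 3 states and proves the bounds, using three lemmas proved in the appendices. Section 4 compares them with the AMM and with other work, and Sec. 5 concludes.

## 2. Formulation

### 2.1 Adopted model

Let $N\ge2$, $Z=N-1$ and $\nu=1/Z$. For $0\le t\le T$, the rates obey

$$
\begin{aligned}
dr_i={}&[F(r_i)+H(u_i)]\,dt+\sqrt\varepsilon\,\big[\alpha G(r_i)\circ dW_i+\beta\,dW_i'\big]\\
&+\sqrt{\varepsilon\gamma_I}\,\big[\sqrt{1-S_I}\,dW_i''+\sqrt{S_I}\,dW_0\big],\\
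u_i={}&\frac wZ\sum_{j\ne i}r_j+\mu_I,\qquad r_i(0)=r_0,
\end{aligned}\tag{1}
$$

with independent Wiener processes. As in the moment equations (A2) and (A3) of [1], the input fluctuation enters additively and no boundary is imposed on $r_i$. As in the calculations of [1], the intrinsic noises are spatially independent.

An *input* is a piecewise continuous function

$$
(\mu_I,\gamma_I,S_I):[0,T]\to[\mu_-,\mu_+]\times[0,\gamma_*]\times[0,S_*],
$$

where $\mu_-<\mu_+$, $\gamma_*>0$ and $0\le S_*\le1$. We make two assumptions throughout.

**(A)** The functions $F$, $G$, $GG'$ and $H$ are globally Lipschitz, with $G\in C^1$. There is an open interval $J$ such that $F,G$ are smooth on $J$ and $H$ is smooth on $wJ+[\mu_-,\mu_+]$. For all inputs and $t\le T$, the noiseless solution of (1) stays in a fixed compact subset of $J$.

**(B)** The coupling $w$ is nonzero, and $H',H'',H''',\dots$ are linearly independent on $wr_0+[\mu_-,\mu_+]$. The latter condition says that $H$ is not an exponential polynomial there.

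The main example of [1] is

$$
F(r)=-\lambda r,\qquad G(r)=r,\qquad H(u)=\frac{u\,\Theta(u)}{\sqrt{1+u^2}},\tag{2}
$$

with $\Theta$ the Heaviside function. It satisfies (A) and (B) when $\lambda,w,r_0,\mu_->0$, since $u/\sqrt{1+u^2}$ has no entire extension. So do the power laws $F=-\lambda r^a$, $G=r^b$ of [1] with $a>0$, after a Lipschitz modification outside the working range of rates.

### 2.2 Reduced models

A *reduced model with $d$ variables* assigns to every input a state $v(t)\in\mathbb R^d$ and a prediction $\hat\mu(t)$, subject to two conditions.

1. The state $v(t)$ depends only on the input before time $t$, and does so continuously in the $L^1$ norm.
2. For $t<t'$, the prediction $\hat\mu(t')$ is determined by $t$, $t'$, $v(t)$ and the input on $[t,t']$.

Any well-posed system of $d$ ordinary differential equations with an arbitrary readout is an example. The model may depend in any way on time, $\varepsilon$, $N$ and $S_*$. Without some continuity requirement, a single real number could store the whole input history.

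With $\mu(t)=\mathbb E\,r_i(t)$, the optimal error is

$$
e_d=\inf_{\text{models}}\ \sup_{\text{inputs}}\ \sup_{t\le T}|\hat\mu(t)-\mu(t)|.\tag{3}
$$

### 2.3 Cumulant equations

By symmetry, a joint cumulant $\kappa(r_{i_1},\dots,r_{i_n})$ depends only on the multiplicities of its neuron labels. These form a partition $\pi$ of $|\pi|=n$ into $\ell(\pi)\le N$ parts, and we denote the cumulant by $\kappa_\pi$. The mean, fluctuation and synchrony of [1] are

$$
\mu=\kappa_{(1)},\qquad\gamma=\kappa_{(2)},\qquad S=\kappa_{(1,1)}/\kappa_{(2)}.
$$

Define

$$
\sigma=\max(S_*,1/N),\qquad\omega_\pi=\varepsilon^{|\pi|-1}\sigma^{\ell(\pi)-1}.\tag{4}
$$

To treat all ensembles together, put

$$
\tau=\frac1{N\sigma},\qquad\eta=\frac{S_*}\sigma,\qquad S_I=S_*\chi\quad(0\le\chi\le1).
$$

Let $\mathcal Q\subset[0,1]^3$ be the closure of the set of possible triples $(\sigma,\tau,\eta)$. On $\mathcal Q$ we have $\max(\tau,\eta)=1$ and $\nu=\sigma\tau/(1-\sigma\tau)$. We call a point *finite* if $\sigma\tau=1/N$ for some $N$, and *infinite* if $\sigma\tau=0$.

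Fix $K\ge2$. In the exact equations for the cumulants of order at most $K$, replace the drift and diffusion coefficients by their Taylor polynomials of degree $2K$ about the mean. Then set all cumulants of order above $K$ to zero. Call the resulting system $\mathcal T_K$, its dimension $D$, and its initial state $\kappa^0=(r_0,0,\dots,0)$.

**Lemma 1.** *For small $\varepsilon$, the following hold uniformly in $N$, $S_*$, the input and $t\le T$.*

*(a) The solution of $\mathcal T_K$ differs from the true cumulants by $O(\varepsilon^K)$.*

*(b) The vector field of $\mathcal T_K$ is smooth. For $N\ge K$, it depends on $N$ only through a polynomial in $\nu$.*

*(c) In the normalized variables $k_\pi=\kappa_\pi/\omega_\pi$, the system $\mathcal T_K$ extends smoothly to $\varepsilon=0$ and to the infinite points of $\mathcal Q$. Its solution $k(t)$ is bounded.*

The proof is given in Appendix A.

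## 3. Error Bounds

List the weights (4) of all nonempty partitions with at most $N$ parts, with multiplicity, as $\Omega_1\ge\Omega_2\ge\cdots$.

**Theorem.** *Assume (A) and (B), and let $d\ge1$. There are $c,C,\varepsilon_0>0$, independent of $S_*$, such that*

$$
c\,\Omega_{d+1}\le e_d\le C\,\Omega_{d+1}\qquad(0<\varepsilon\le\varepsilon_0).\tag{5}
$$

*The upper bound holds uniformly in $N$. The lower bound holds for each fixed $N\ge2$. If $F''(r_0)\ne0$, then $c$ and $\varepsilon_0$ can also be chosen independently of $N$.*

Throughout the proof we take $K=d+1$ and $\varepsilon<1$. The one-part partitions show that

$$
\Omega_{d+1}\ge\varepsilon^d,\qquad\text{so that}\qquad\varepsilon^K\le\varepsilon\,\Omega_{d+1}.\tag{6}
$$

In particular, the $d+1$ partitions of largest weight all occur in $\mathcal T_K$.

### 3.1 Upper bound

Keep the equations of $\mathcal T_K$ for the $d$ partitions of largest weight, and set the other variables to zero. The mean is among those kept.

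By Lemma 1(c), every discarded variable is $O(\Omega_{d+1})$. The solution of $\mathcal T_K$ thus satisfies the smaller system with a residual $O(\Omega_{d+1})$. The local Lipschitz constants are uniform in $N$ by Lemma 1(b). Gronwall's inequality, Lemma 1(a) and (6) give the upper bound.

The same system gives $\gamma$ and $\gamma S$ with error $O(\Omega_{d+1})$, a discarded variable being predicted as zero.

### 3.2 Writing and reading cumulants

In the next two lemmas, $q\in\mathcal Q$ is any finite point. It may also be an infinite point if $F''(r_0)\neq0$.

**Lemma 2 (writing).** *There are arbitrarily small times $T_1>0$ with the following property. For some $\varrho>0$ and $k^*\in\mathbb R^D$, there is an $L^1$-continuous family of piecewise constant inputs $(\mu_I,\gamma_I,\chi)^\xi$ on $[0,T_1)$, indexed by $\xi\in\mathbb R^D$ with $|\xi|\le\varrho$, for which the normalized system at $q$ and $\varepsilon=0$ satisfies*

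$$
k(T_1)=k^*+\xi .
$$

**Lemma 3 (reading).** *There are $D$ piecewise constant test inputs, with durations in $(0,T/2]$, having the following property. Let $\Phi(\kappa)\in\mathbb R^D$ list the final means of $\mathcal T_K$ under these inputs, when it is started from $\kappa$. At $q$ and $\varepsilon=0$, the Jacobian matrix of $\Phi$ at $\kappa^0$ is invertible.*

These lemmas are proved in Appendices B and C.

### 3.3 Lower bound

Fix such a point $q$. By Lemma 3 and continuity of the Jacobian matrix, there are a ball $U$ about $\kappa^0$ and $c_1>0$ such that

$$
|\Phi(\kappa)-\Phi(\kappa')|\ge c_1|\kappa-\kappa'|\qquad(\kappa,\kappa'\in U)\tag{7}
$$

for all small $\varepsilon$ and all parameters near $q$.

Apply Lemma 2 with a sufficiently small $T_1\le T/2$. After shrinking the range of $\varepsilon$ and the neighborhood of $q$, Lemma 1(c) gives

$$
|k(T_1)-k^*-\xi|\le\varrho/2,\qquad\kappa(T_1)\in U\qquad(|\xi|\le\varrho).\tag{8}
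$$

For the second statement, note that the mean is close to $r_0$ and the other cumulants are $O(\varepsilon)$.

Now take any reduced model with $d$ variables. Let $\Pi$ consist of $d+1$ partitions of largest weight, and restrict $\xi$ to the sphere of radius $\varrho$ in the coordinate subspace $\mathbb R^\Pi$. The map $\xi\mapsto v(T_1)$ is continuous from a $d$-sphere into $\mathbb R^d$. By the Borsuk–Ulam theorem, it takes the same value at some pair $\xi,-\xi$.

By (8), the $\Pi$-components of the two normalized states differ by at least $\varrho$ in norm. The two states $\kappa(T_1)$ therefore differ by at least $\varrho\,\Omega_{d+1}$. By (7), some test input, appended at time $T_1$, makes the final means of $\mathcal T_K$ differ by at least $c_1\varrho\,\Omega_{d+1}/\sqrt D$. By Lemma 1(a) and (6), the true means differ by at least

$$
\big(c_1\varrho/\sqrt D-O(\varepsilon)\big)\,\Omega_{d+1}.
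$$

The reduced model makes the same prediction in both cases, so one of its errors is at least half this amount.

This proves the lower bound near $q$. For fixed $N$, the set of parameters is compact and is covered by finitely many such neighborhoods. If $F''(r_0)\ne0$, the same is true of all of $\mathcal Q$. ∎

### 3.4 Special cases

**A. Finite ensembles**

Fix $N$. An error $O(\varepsilon^K)$ is attainable if and only if $d$ is at least the number of partitions of $1,\dots,K$ into at most $N$ parts. This applies in particular to the example (2). For $N\ge K$, the number is as follows.

| Error | $\varepsilon$ | $\varepsilon^2$ | $\varepsilon^3$ | $\varepsilon^4$ | $\varepsilon^5$ | $\varepsilon^6$ | $\varepsilon^7$ |
|---|---|---|---|---|---|---|---|
| Variables needed | 1 | 3 | 6 | 11 | 18 | 29 | 44 |

By the Hardy–Ramanujan formula [10], the logarithm of this sequence is asymptotic to $\pi\sqrt{2K/3}$.

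**B. Large ensembles**

Suppose $F''(r_0)\ne0$. For fixed $S_*>0$, the table remains valid however fast $N$ grows as $\varepsilon\to0$.

If instead $S_*=0$ and $N\ge\varepsilon^{1-K}$, every partition with two or more parts has weight at most $\varepsilon^K$. Exactly $K$ variables are then needed. Allowing synchronous input thus raises the cost of the $K$th order from $K$ to $\exp[(1+o(1))\pi\sqrt{2K/3}]$.

**C. Three variables**

If $F''(r_0)\neq0$, then, up to constant factors,

$$
e_3\asymp\begin{cases}\varepsilon^2,&\sigma\ge\varepsilon,\\ \varepsilon\sigma,&\varepsilon^2\le\sigma\le\varepsilon,\\ \varepsilon^3,&\sigma\le\varepsilon^2.\end{cases}\tag{9}
$$

The first case is attained by $\mu$, $\gamma$ and $\gamma S$. The other two are attained by $\mu$, $\gamma$ and the third cumulant of a single neuron.

## 4. Discussion

### 4.1 A comparison with the AMM

Write $\bar u=w\mu+\mu_I$ and $y=\gamma S$, and evaluate $F$, $G$ and their derivatives at $\mu$. Up to terms $O(\varepsilon^2)$, the system $\mathcal T_2$ reads

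$$
\begin{aligned}
\dot\mu&=F+H(\bar u)+\tfrac12F''\gamma+\tfrac12\varepsilon\alpha^2GG'+\frac{w^2H''(\bar u)}{2Z}[\gamma+(Z-1)y],\\
\dot\gamma&=2F'\gamma+2wH'(\bar u)\,y+\varepsilon(\gamma_I+\alpha^2G^2+\beta^2),\\
\dot y&=2F'y+\frac{2wH'(\bar u)}Z[\gamma+(Z-1)y]+\varepsilon\gamma_IS_I .
\end{aligned}\tag{10}
$$

To this order, these are the AMM equations of [1], except that the term containing $H''$ is absent there. We draw three conclusions.

(1) With this term restored, the AMM has error $O(\varepsilon^2)$. For fixed $N\ge3$, no model with three, four or five variables has a better order, and no model with two variables has this order.

(2) For the example (2), the equation for $\mu$ in [1] is decoupled from $\gamma$ and $S$. It is thus a model with one variable, and its worst-case error at fixed $N$ is at least $c\varepsilon$. Here $c$ must depend on $N$. Indeed, for $S_*=0$, Lemma 1 gives $\operatorname{Var}u_i=O(\varepsilon/N+\varepsilon^2)$, and the single equation is accurate to that order. So the curvature condition cannot simply be removed from the uniform part of the theorem.

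(3) Far more than three output statistics can be set independently at a given time. For fixed $N$ and $K$, the true normalized cumulants at time $T_1$ are continuous in $\xi$ and equal $k^*+\xi+O(\varepsilon)$. By Brouwer's fixed point theorem, they cover the ball of radius $\varrho/2$ about $k^*$ when $\varepsilon$ is small.

### 4.2 A comparison with other studies

The ingredients of the upper bound are familiar. The gain of one small factor per cumulant order underlies the system-size analysis of closures [9], and a recent small-noise expansion for filtering is also organized by finite cumulant systems [11]. Bounds of order $N^{1-\ell}$ on $\ell$-particle correlations are known for mean-field systems [12]. Symmetry has been used to reduce the number of moment equations in [2,13].

To our knowledge, the matching lower bound is new. Its general tools are not. The use of the Borsuk–Ulam theorem follows DeVore, Howard and Micchelli [14]. The combination of accessibility and observability comes from nonlinear realization theory [15,16], and Lie algebras have been used to exclude exact finite-dimensional filters [17]. Agrachev and Letrouit [18] prove controllability for generic permutation-equivariant particle systems. Lemmas 2 and 3 instead concern the cumulants of one prescribed stochastic model, at every order and also in the limits $N\to\infty$ and $S_*\to0$.

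## 5. Conclusion

Under assumptions (A) and (B), we have found the best weak-noise accuracy of any reduced description of the model (1) with a given number of variables. It is attained by ranking joint cumulants according to the weights (4). For fixed $N\geq3$, the AMM with one added term has the optimal order, and the next order requires twice as many variables.

These results concern worst-case inputs on a finite time interval, and the constants depend on $d$. They do not determine the optimal error for stationary inputs, or its behavior as $d\to\infty$ at fixed noise intensity.

## Appendix A: Derivation of the cumulant equations and proof of Lemma 1

**Exact equations.** In Itô form, (1) has drift $b_i=F(r_i)+H(u_i)+\frac12\varepsilon\alpha^2GG'(r_i)$ and diffusion matrix $\varepsilon\Gamma$, where

$$
\Gamma_{ii}=\alpha^2G(r_i)^2+\beta^2+\gamma_I,\qquad\Gamma_{ij}=\gamma_IS_I\quad(i\ne j).
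$$

The Burkholder, Jensen and Gronwall inequalities show that $r_i$ differs from the noiseless solution by $O(\sqrt\varepsilon)$ in every $L^p$ with $p<\infty$, uniformly in $N$. Hence $\mu$ stays in a compact subset of $J$, and cumulants of order $n\ge2$ are $O(\varepsilon^{n/2})$.

Applying Itô's formula to $e^{\theta\cdot r}$, as a formal series in $\theta$, gives

$$
\frac d{dt}\kappa(r_{i_1},\dots,r_{i_n})=\sum_a\kappa(b_{i_a},\text{rest})+\varepsilon\sum_{a<a'}\kappa(\Gamma_{i_ai_{a'}},\text{rest}).\tag{A1}
$$

Here "rest" denotes the remaining arguments.

Expand $b$ and $\Gamma$ to degree $2K$ in $\delta_j=r_j-\mu$. By (A), the Taylor remainder bounds hold for all values of the increments, so the remainders contribute $O(\varepsilon^K)$. The sums of the absolute values of the Taylor coefficients are bounded uniformly in $N$, since $u_i-\mathbb Eu_i=w\nu\sum_{j\ne i}\delta_j$.

For $m\ge1$, the Leonov–Shiryaev formula [19] states that

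$$
\kappa(\delta_{j_1}\cdots\delta_{j_m},\text{rest})=\sum\prod_B\kappa(B).\tag{A2}
$$

The sum runs over the set partitions of the $m$ factors and the remaining arguments in which every block $B$ contains at least one of the $m$ factors. Blocks of size one contribute zero. There are at most $m$ blocks, so

$$
\sum_B(|B|-1)\ge\begin{cases}n-1&\text{for a term from }b,\\ n-2&\text{for a term from }\Gamma.\end{cases}\tag{A3}
$$

Equality holds exactly when every block contains one factor. Terms with $m=0$ occur only when there are no remaining arguments.

**Part (b).** Consider a term of degree $m$ from $H(u_i)$ in the equation for $\kappa_\pi$, and write $\ell=\ell(\pi)$. Group the labels $j_1,\dots,j_m$ by their pattern of coincidences, and suppose that $a$ new labels occur. The pattern carries the factor

$$
\nu^m(N-\ell)(N-\ell-1)\cdots(N-\ell-a+1)=\nu^{m-a}\prod_{j=0}^{a-1}[1-(\ell-1+j)\nu].\tag{A4}
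$$

No other terms depend on $N$. This proves (b).

**Part (a).** Let $M_n(t)$ be the largest absolute value of a true cumulant of order $n$. We prove by induction on $j=1,\dots,K$ that

$$
M_n=O(\varepsilon^{\min(n-1,j)})\qquad\text{for every }n\ge2.
$$

The moment bound gives the case $j=1$. In passing from $j$ to $j+1$, it also handles $n\ge2j+2$, and there is nothing to prove for $n\le j+1$. Treat $n=2j+1,\dots,j+2$ in descending order. The terms of (A1) are bounded as follows.

- A drift term with one block of size $n$ is $O(M_n)$.
- A drift term with one larger block is $O(\varepsilon^{j+1})$, by the descending induction.
- A drift term with several blocks has exponent $\sum_B\min(|B|-1,j)\ge j+1$. If some $|B|-1$ exceeds $j$, a second block supplies the extra power. Otherwise (A3) applies.
- A diffusion term is $\varepsilon\,O(\varepsilon^j)$, by (A3).

Gronwall's inequality completes the step. Thus cumulants of order above $K$ are $O(\varepsilon^K)$. The true cumulants satisfy $\mathcal T_K$ with a residual of this order, and another use of Gronwall's inequality gives (a).

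**Part (c).** By (A3), substituting $\kappa_\pi=\omega_\pi k_\pi$ produces no negative power of $\varepsilon$. We check the powers of $\sigma$. Let $\ell(B)$ be the number of distinct labels in a block $B$.

In a term from $F(r_i)$ or $G(r_i)$, all blocks contain the label $i$. Hence $\sum_B(\ell(B)-1)\ge\ell-1$.

In a term from $H(u_i)$, join the labels of each block by a tree, and add $m$ edges from $i$ to $j_1,\dots,j_m$. The resulting graph on $\ell+a$ labels is connected, so

$$
\sum_B(\ell(B)-1)+(m-a)\ge\ell-1.
$$

The factor (A4) supplies the $m-a$ additional powers, because $\nu=\sigma\tau/(1-\sigma\tau)$.

Finally, the off-diagonal diffusion contributes only to $\kappa_{(1,1)}$, and its contribution is $\varepsilon\sigma\gamma_I\eta\chi$. This proves the smooth extension.

At $\varepsilon=0$, only the equality cases of (A3) survive. The mean is then the noiseless solution. The variables of each order $n\ge2$ satisfy a linear system with bounded coefficients, forced by polynomials in the lower orders. They are therefore uniformly bounded, and Gronwall's inequality extends this to small $\varepsilon$. ∎

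## Appendix B: Proof of Lemma 2

### B.1 Hamiltonian form

For $x,\theta\in\mathbb R^N$, write $\langle f\rangle=\sigma\sum_if_i$, and put

$$
p_n=\langle\theta^n\rangle,\quad p=p_1,\quad s=\tau\langle x-r_0\rangle,\quad z_i=x_i-r_0-s,\quad\zeta_i=\theta_i-\tau p.
$$

Then $\langle1\rangle=1/\tau$ and $\langle z\rangle=\langle\zeta\rangle=0$. Encode the normalized state in the symmetric polynomial

$$
\Lambda(\theta)=\sigma\sum_{n=1}^K\frac{\varepsilon^{1-n}}{n!}\sum_{i_1,\dots,i_n}\kappa(r_{i_1},\dots,r_{i_n})\,\theta_{i_1}\cdots\theta_{i_n}.
$$

When written in the $k_\pi$, it does not involve $\varepsilon$. Initially $\Lambda=r_0p$.

At $\varepsilon=0$, each block in (A2) contains exactly one factor $\delta_j$. Summing over such blocks replaces $\mu+\delta_j$ by $\sigma^{-1}\partial_j\Lambda$. The normalized system is therefore

$$
\dot\Lambda=V_{\mathcal H}(\Lambda),\qquad V_h(\Lambda)=\big[h(\sigma^{-1}\nabla\Lambda,\theta)\big]_{\deg\le K},\tag{B1}
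$$

where

$$
\mathcal H(x,\theta)=\big\langle\theta F(x)+\theta H\big(w(r_0+s-\nu z)+\mu_I\big)+\tfrac12\theta^2Q(x)\big\rangle+\tfrac12\gamma_I\eta\chi\,p^2
$$

and $Q=\alpha^2G^2+\beta^2+\gamma_I(1-\sigma\eta\chi)$.

Let $\{h,g\}=\sigma^{-1}(\partial_xh\cdot\partial_\theta g-\partial_\theta h\cdot\partial_xg)$. If $h$ and $g$ vanish at $\theta=0$, so does $\{h,g\}$, and

$$
dV_h(V_g)-dV_g(V_h)=V_{\{h,g\}}.\tag{B2}
$$

Indeed, the terms containing the Hessian of $\Lambda$ cancel. The truncation is harmless because $\partial_xh$ and $\partial_xg$ vanish at $\theta=0$.

We expand all functions as formal series in $s$, $p$ and the *symbols* $\langle z^a\zeta^b\rangle$ with $a+b\ge2$. Here $s$ and $p$ have degree one, and a symbol has degree $a+b$. We have $\{s,p\}=1$, the symbols commute with $s$ and $p$, and

$$
\{\langle f\rangle,\langle g\rangle\}=\langle f_zg_\zeta-f_\zeta g_z\rangle-\tau\big(\langle f_z\rangle\langle g_\zeta\rangle-\langle f_\zeta\rangle\langle g_z\rangle\big).\tag{B3}
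$$

These formulas extend to infinite points as follows. For $N\ge K$, the coefficient of $k_\pi$ in $\Lambda$ is a fixed positive multiple of $\prod_jp_{\pi_j}$, plus shorter products multiplied by positive powers of $\sigma$. So we may use the coefficients of $\Lambda(p_1,\dots,p_K)$ as coordinates, even at $\sigma=0$. With $\Lambda_n=\partial\Lambda/\partial p_n$, the substitution in (B1) becomes

$$
x=\sum_nn\theta^{n-1}\Lambda_n,\qquad r_0+s=\Lambda_1+\tau\sum_{n\ge2}np_{n-1}\Lambda_n.
$$

The terms of $z$ and $\zeta$ with no explicit power of $\theta$ are divisible by $\tau$. Every symbol therefore becomes a polynomial in $\tau$, although $\langle1\rangle=1/\tau$.

At infinite points we treat the symbols as independent variables, with the bracket (B3). Equation (B1) holds there by continuity. Equation (B2) holds for every $\tau>0$, as we see by using $K$ units with the weight $1/(K\tau)$ in place of $\sigma$. It then holds for $\tau=0$ by continuity.

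### B.2 Reduction to an algebraic statement

Let $\mathcal L$ be the smallest closed linear space of formal series that contains all differences of the Hamiltonians $\mathcal H$ for constant inputs, and is stable under brackets with its own elements and with every $\mathcal H$. "Closed" refers to approximation up to arbitrarily high degree. We shall prove:

$(*)$ *Every product $p^b\langle\zeta^{n_1}\rangle\cdots\langle\zeta^{n_j}\rangle$ of positive degree, with all $n_i\ge2$, agrees with an element of $\mathcal L$ up to terms of higher degree.*

At the initial state, $V_h$ is obtained by putting $s=z=0$ and truncating. The products in $(*)$ of degree at most $K$ span the state space. By (B2), the fields $\partial_t+V_{\mathcal H}$ thus generate a Lie algebra of full rank $D+1$ at the initial point.

We use Krener's accessibility theorem in the following form [15; 20, proof of Theorem 8.1]. If smooth vector fields on $\mathbb R^n$ generate a Lie algebra of full rank at a point, one can choose $n$ of them, with repetitions allowed, so that the map from the $n$ successive flow times to the endpoint has rank $n$ at some arbitrarily small positive times.

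Invert this map locally and fix the time coordinate of the endpoint. This gives Lemma 2, so it remains to prove $(*)$.

By (B), the differences of the vectors $(H,H',\dots,H^{(m)})(wr_0+\mu_I)$ span $\mathbb R^{m+1}$ for each $m$. Varying $\mu_I$ therefore gives

$$
P_m=\langle\theta(s-\nu z)^m\rangle\in\mathcal L\qquad(m\ge0).\tag{B4}
$$

Varying $\gamma_I$ at $\chi=0$ gives $\langle\theta^2\rangle=\langle\zeta^2\rangle+\tau p^2\in\mathcal L$. Since

$$
\{P_1,\langle\theta^2\rangle\}=2\tau p^2-2\nu\langle\zeta^2\rangle,
$$

both $\langle\zeta^2\rangle$ and $\tau p^2$ belong to $\mathcal L$. If $\tau=0$, then $\eta=1$, and varying $\chi$ gives $p^2$. In all cases, $\mathcal L$ is thus stable under

$$
\{\cdot,p^2/2\}=p\,\partial_s,\qquad\{\cdot,\langle\zeta^2\rangle/2\}=\zeta\cdot\partial_z.\tag{B5}
$$

### B.3 Finite points

Here $\nu>0$. Let $g(p,\zeta)\in\mathcal L$ be a polynomial, and let $g'=\sigma^{-1}\nabla_\zeta g$, with the gradient taken in the hyperplane $\sum_i\zeta_i=0$. Then

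$$
\{P_m,g\}=m\big\langle\theta(s-\nu z)^{m-1}(\partial_pg-\nu g')\big\rangle .
$$

Take $m=i+j+1$ and apply $(p\,\partial_s)^i(\zeta\cdot\partial_z)^j$. This gives

$$
E_{ij}g:=p^i\big\langle\theta\zeta^j(\partial_pg-\nu g')\big\rangle\in\mathcal L\qquad(i,j\ge0).
$$

In particular, $E_{i0}=p^i(p\,\partial_p-\nu\,\zeta\cdot\nabla_\zeta)$. This has three consequences.

- Since $p=P_0\in\mathcal L$, all positive powers of $p$ belong to $\mathcal L$.
- If $A(\zeta)\in\mathcal L$ is homogeneous of positive degree, then every $p^iA$ belongs to $\mathcal L$.
- On polynomials of a fixed total degree, $E_{00}$ has different eigenvalues for different powers of $p$. A homogeneous $g(p,\zeta)\in\mathcal L$ may therefore be split according to these powers.

Now let $A(\zeta)$ be homogeneous, with $pA\in\mathcal L$. For $j\ge1$,

$$
E_{0j}(pA)=\langle\zeta^{j+1}\rangle A+(\text{a multiple of }p).
$$

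Hence $\langle\zeta^{j+1}\rangle A\in\mathcal L$, and so are its multiples by powers of $p$. Induction from $A=1$ proves $(*)$.

### B.4 Infinite points

Here $\nu=0$, so $P_m=s^mp$. By (B5), all positive powers of $p$ belong to $\mathcal L$. Below, $A$ and $B$ denote series in the symbols alone.

*Step 1. If $\sum s^ap^bA_{ab}\in\mathcal L$ has bounded degree in $p$, then each of its terms belongs to $\mathcal L$.*

The bracket with $sp$ multiplies a term by $b-a$. Since $\mathcal L$ is closed, it contains each of the finite sums with $b-a$ fixed. Take the term with the largest $a$ in such a sum. Applying $\partial_s=\{\cdot,p\}$ exactly $a$ times isolates $p^bA_{ab}$. If $b\ge1$, a bracket with $s^{a+1}p$ recovers $s^ap^bA_{ab}$, which we subtract before repeating the argument. If $b=0$, it is the only remaining term.

*Step 2. The space $\mathcal A=\{A:sA\in\mathcal L\}$ is closed under products.*

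For $A\in\mathcal A$, brackets with $s^mp$ and $p^2$ give $s^ap^bA\in\mathcal L$ for all $a,b\ge0$. If also $B\in\mathcal L$, then $\{sA,B\}=s\{A,B\}$, so

$$
\{A,B\}\in\mathcal A.\tag{B6}
$$

For $A,B\in\mathcal A$, the identity

$$
\{s^2A,pB\}=2sAB+s^2p\{A,B\}
$$

now gives $AB\in\mathcal A$.

*Step 3.* The series $(\zeta\cdot\partial_z)\mathcal H$ belongs to $\mathcal L$ and has degree at most two in $p$. Its part free of $p$ is

$$
\big\langle\zeta^2F'(r_0+s+z)+\tfrac12\zeta^3Q'(r_0+s+z)\big\rangle.
$$

Apply Step 1. The coefficient of $s$ is an element of $\mathcal A$ whose lowest-degree part is $F''(r_0)\langle\zeta^2\rangle$. The term free of $s$, minus $F'(r_0)\langle\zeta^2\rangle$, is an element $B\in\mathcal L$ whose lowest-degree part is

$$
F''(r_0)\langle z\zeta^2\rangle+\tfrac12Q'(r_0)\langle\zeta^3\rangle.
$$

By (B3), $\langle\zeta^3\rangle$ commutes with $\langle\zeta^n\rangle$, and

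$$
\{\langle z\zeta^2\rangle,\langle\zeta^n\rangle\}=n\langle\zeta^{n+1}\rangle-n\tau\langle\zeta^2\rangle\langle\zeta^{n-1}\rangle.
$$

Since $F''(r_0)\ne0$, induction with (B6) and Step 2 shows that every $\langle\zeta^n\rangle$, $n\ge2$, is the lowest-degree part of an element of $\mathcal A$. Taking products and multiplying by powers of $p$ proves $(*)$. ∎

## Appendix C: Proof of Lemma 3

### C.1 Reduction to an algebraic statement

At $\varepsilon=0$, the unnormalized system $\mathcal T_K$ depends only on $\mu_I$ and $\nu$. Let $X$ denote the vector field of the noiseless $N$-neuron system for a constant input.

A tangent vector $\delta\kappa$ at $\kappa^0$ defines a symmetric linear functional $L$ on Taylor series at $(r_0,\dots,r_0)$. It is given by

$$
L\big((x_{i_1}-r_0)\cdots(x_{i_n}-r_0)\big)=\delta\kappa(r_{i_1},\dots,r_{i_n})\qquad(1\le n\le K),
$$

and it vanishes on constants and in degrees above $K$.

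Linearize $\mathcal T_K$ about the noiseless solution. In (A2), only terms with one block remain. The resulting equations are exactly those for the transport of $L$ by the noiseless flow, as one sees by differentiating the monomials centered at the noiseless solution. The variation of the final mean is therefore $L(s\circ\text{flow})$.

Differentiating with respect to the durations of the constant pieces, at zero, gives

$$
d(f_1\cdots f_j\mu)_{\kappa^0}(\delta\kappa)=L(X_1\cdots X_js).\tag{C1}
$$

Here $f_i$ and $X_i$ are the fields of $\mathcal T_K$ and of the noiseless system for the same input, acting as derivations.

The function $X_1\cdots X_js$ is a series in $s$ and the moments $m_n=N^{-1}\sum_iz_i^n$, $n\ge2$, with coefficients polynomial in $\nu$. These variables generate the same graded algebra as $R_n=N^{-1}\sum_i(x_i-r_0)^n$, $n\ge1$. Moreover,

$$
L\Big(\prod_jR_{\pi_j}\Big)=\delta\kappa_\pi+O(1/N)\qquad(|\pi|\le K).
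$$

Thus (C1) extends to $\nu=0$, where $s,m_2,m_3,\dots$ are independent variables. For every $\nu$, if $L$ vanishes on all series in these variables, then $\delta\kappa=0$.

Let $\mathcal O$ be the closed span of $1$, $s$ and all $X_1\cdots X_js$. If Lemma 3 failed, some $\delta\kappa\ne0$ would be annihilated by the differential of every test. By (C1), $L$ would vanish on $\mathcal O$. It suffices, therefore, to prove that $\mathcal O$ contains all monomials in $s$ and the $m_n$.

As in (B4), assumption (B) shows that $\mathcal O$ is stable under

$$
X^{(m)}=\sum_i(s-\nu z_i)^m\partial_{x_i}\qquad(m\ge0).
$$

### C.2 Finite points

Since $X^{(1)}=s\,\partial_s-\nu\,z\cdot\partial_z$, homogeneous elements of $\mathcal O$ may be split according to powers of $s$. In particular, $X^{(a)}s$ gives $s^a\in\mathcal O$.

Suppose that $sA\in\mathcal O$ for a monomial $A$ in the $m_n$. For $j\ge2$, the part of $X^{(j)}(sA)$ free of $s$ is $(-\nu)^jm_jA$. Hence $A'=m_jA\in\mathcal O$.

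The part of $X^{(a+1)}A'$ of degree $a$ in $s$ is $-(a+1)\nu\deg(A')\,s^aA'$. Hence every $s^aA'$ belongs to $\mathcal O$. Induction from $A=1$ gives all monomials.

### C.3 Infinite points

Now $X^{(m)}=s^m\partial_s$. So $\mathcal O$ splits according to powers of $s$, and $s^aA\in\mathcal O$ for one $a\ge1$ implies the same for all $a\ge0$. Let $\mathcal O_1$ be the space of series $A$ in the $m_n$ with $sA\in\mathcal O$. It contains $1$, and we must show that it contains every such series.

For a formal series $g(z)$, obtain $\overline g$ by replacing $z^n$ with $m_n$, where $m_0=1$ and $m_1=0$. Let $F_n(z)$ be the Taylor series of $F^{(n)}(r_0+z)/n!$. The part of $X$ containing $H$ is a series in $s$ times $\partial_s$, and so preserves $\mathcal O$. The remaining part is

$$
\sum_{n\ge0}s^n\big(\overline{F_n}\,\partial_s+Y_n\big),
$$

where the derivations $Y_n$ are defined by

$$
Y_n\overline g=\overline{g'F_n}-\overline{g'}\;\overline{F_n}.\tag{C2}
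$$

Apply this part to $s^aA$ with $A\in\mathcal O_1$. The coefficient of $s^{a+n-1}$ is $a\overline{F_n}A+Y_{n-1}A$, where $Y_{-1}=0$. Comparing $a=2$ and $a=3$ shows that $\mathcal O_1$ is stable under each $Y_n$ and under multiplication by each $\overline{F_n}$.

Consequently $\mathcal M=\{B:B\mathcal O_1\subset\mathcal O_1\}$ is a closed algebra. It is contained in $\mathcal O_1$, contains every $\overline{F_n}$, and is stable under the $Y_n$. Put

$$
\mathcal G=\{g:\overline{g^{(j)}}\in\mathcal M\text{ for all }j\ge0\}.
$$

This closed space contains $1$, $z$ and all $F_n$, and is stable under differentiation. By (C2) and the Leibniz rule, it is also stable under $g\mapsto F_ng'$.

We claim that nonzero elements of $\mathcal G$ vanish at $z=0$ to arbitrarily high orders. Suppose not, so that $\mathcal G$ is finite-dimensional. Some nontrivial linear combination $\varphi$ of $1,F_0,F_1$ is $O(z^2)$. It must be the zero series, since otherwise $g\mapsto\varphi g'$ would raise the maximal order of vanishing.

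Because $F''(r_0)\ne0$, this linear relation forces $F_1$ to be a nonzero multiple of $e^{cz}$ with $c\ne0$. Repeated application of $g\mapsto F_1g'$ then puts every $e^{jcz}$, $j\ge1$, in $\mathcal G$. This contradicts finite dimensionality and proves the claim.

By differentiation, every order of vanishing occurs in $\mathcal G$. Since $\mathcal G$ is closed, it contains all formal series. Hence $\mathcal M$ contains every $m_n$, and so $\mathcal O_1$ contains every series in them. ∎

## References

[1] H. Hasegawa, *Population rate codes carried by mean, fluctuation and synchrony of neuronal firings*, arXiv:0810.3342.

[2] H. Hasegawa, Phys. Rev. E **67** (2003) 041903.

[3] H. Hasegawa, Phys. Rev. E **75** (2007) 051904.

[4] C. Kuehn, *Moment closure – a brief review*, arXiv:1505.02190.

[5] R. Rodriguez and H. C. Tuckwell, Phys. Rev. E **54** (1996) 5585.

[6] R. C. Desai and R. Zwanzig, J. Stat. Phys. **19** (1978) 1.

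[7] N. Zagli, G. A. Pavliotis, V. Lucarini and A. Alecio, Phys. Rev. Research **5** (2023) 013078.

[8] M. Morillo, J. Gómez-Ordóñez and J. M. Casado, arXiv:1307.0543.

[9] R. Grima, J. Chem. Phys. **136** (2012) 154105.

[10] G. H. Hardy and S. Ramanujan, Proc. London Math. Soc. **17** (1918) 75.

[11] M. Kurisaki, *Finite cumulant towers for small-system-noise expansions in nonlinear filtering*, arXiv:2610.21986.

[12] M. Duerinckx, Commun. Math. Phys. **382** (2021) 613.

[13] *Moment-based analysis of biochemical networks in a heterogeneous population of communicating cells*, arXiv:1905.02053.

[14] R. A. DeVore, R. Howard and C. Micchelli, Manuscripta Math. **63** (1989) 469.

[15] A. J. Krener, SIAM J. Control **12** (1974) 43.

[16] R. Hermann and A. J. Krener, IEEE Trans. Automat. Control **22** (1977) 728.

[17] M. Hazewinkel, S. I. Marcus and H. J. Sussmann, Systems Control Lett. **3** (1983) 331.

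[18] A. Agrachev and C. Letrouit, *Generic controllability of equivariant systems and applications to particle systems and neural networks*, arXiv:2404.08289.

[19] V. P. Leonov and A. N. Shiryaev, Theory Probab. Appl. **4** (1959) 319.

[20] A. A. Agrachev and Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint* (Springer, 2004).
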